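# Combinatorial contracts with a cardinality constraint: how many demand queries are needed?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gong et al. (2025) gave a 0.0197-approximation for contracting with at most $k$ of $n$ agents under an XOS reward. Their algorithm spends one demand query on each of $\Theta(\log k)$ guesses. We determine how far this use of the oracle can be reduced. Allow polynomially many value queries and $r$ rounds of $q_1,\dots,q_r$ demand queries, and put $N=\prod_j(q_j+1)$. We find the best deterministic approximation factor, up to a constant, for all $n$, $k$ and $q_1,\dots,q_r$. It is $\Theta(k^{1/N})$ for $k\le n^{2/3-\varepsilon}$ and $\Theta((n/\log n)^{2/(3N)})$ for $k=n$. Matching the guarantee of Gong et al. deterministically therefore takes $\log_2\log_2k\pm O(1)$ adaptive demand queries, or $\Theta(\log k)$ parallel ones. With value queries alone and $k=n$, the factor is $\Theta((n/\log n)^{2/3})$ even with randomization, where the previous bounds were $\Omega(n^{1/6})$ and $O(n)$. For randomized algorithms with at least one demand query, the best factor is $\Theta(1+(\log k)/N)$, provided that $\log k\le\log n/(\log\log n)^2$.

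**Keywords** Contract design · Principal-agent model · Demand queries · Lower bounds

## 1 Introduction

In multi-agent contract design, a principal pays a team to work on a project while observing only its outcome. In the model of Dütting et al. (2023), each agent either works or shirks, and the expected reward is a set function of the working agents. For XOS rewards, the principal's optimal utility can be approximated within a constant factor with value and demand queries. Polynomially many value queries alone do not suffice (Ezra et al. 2024). Demand queries are thus essential. They are also expensive, since each one solves an optimization problem over all teams.

Gong et al. (2025) studied teams of at most $k$ agents. Their algorithm has two parts. The first receives an estimate of the reward produced by the inexpensive members of an optimal team, and makes a single demand query. The second tries $\Theta(\log k)$ estimates. Every demand query but one is therefore spent on learning one number. It is natural to expect that this can be avoided, because a query may price every agent differently, it returns a whole team, and many value queries are available besides.

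We prove that it cannot be avoided. For deterministic algorithms, a demand query is worth no more, in the worst case, than one comparison between the optimum and a guess. With logarithms to base 2, put

$$K=\min\{k,(n^2\log n)^{1/3}\},\qquad \Lambda=\log\frac{2n^2\log n}{K^3},\qquad \Gamma=\frac{K\Lambda}{\log n}.\tag{1}$$

Then $\Gamma=\Theta(k)$ for $k\le n^{2/3-\varepsilon}$ with fixed $\varepsilon>0$, and $\Gamma=(n/\log n)^{2/3}$ for $k=n$. Consider algorithms for XOS rewards that make polynomially many value queries and $q_j$ demand queries in round $j$, and let $N=\prod_j(q_j+1)$.

- The best deterministic factor is $\Theta(\Gamma^{1/N})$ (Theorems 1 and 2). Without demand queries, the best randomized factor is also $\Theta(\Gamma)$.
- With at least one demand query, the best randomized factor is $O(1+(\log k)/N)$ and $\Omega(\min\{\log k,\log n/(\log\log n)^2\}/N)$ (Theorems 1 and 3).

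In particular, the $\Theta(\log k)$ queries of Gong et al. are optimal among deterministic one-round algorithms with a constant factor. Adaptivity lowers the number to $\log\log k+O(1)$, and even randomized algorithms need $(1-o(1))\log\log k$. Our lower bounds allow unlimited computation and let every query choose its own cardinality bound.

**Table 1** Best approximation factors for XOS rewards, up to constants, with polynomially many value queries and $k\ge2$

| Demand queries | Deterministic, $k\le n^{2/3-\varepsilon}$ | Deterministic, $k=n$ | Randomized, $\log k\le\frac{\log n}{(\log\log n)^2}$ |
|---|---|---|---|
| none | $k$ | $(n/\log n)^{2/3}$ | $k$ |
| one | $\sqrt k$ | $(n/\log n)^{1/3}$ | $\log k$ |
| $q$ parallel | $k^{1/(q+1)}$ | $(n/\log n)^{2/(3q+3)}$ | $1+(\log k)/q$ |
| $q$ adaptive | $k^{1/2^q}$ | $(n/\log n)^{2/(3\cdot2^q)}$ | $1+(\log k)/2^q$ |

### 1.1 Related work

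**Multi-agent contracts.** Combinatorial models of teams go back to Babaioff et al. (2006). Dütting et al. (2023) gave constant approximations for submodular and XOS rewards, and Gong et al. (2025) added the cardinality constraint. For unconstrained submodular rewards, Feldman et al. (2026) obtained factors 3.287 with demand queries and 6.128 without them. For subadditive rewards, Ezra et al. (2026) obtained a tight $O(\sqrt n)$ factor with demand queries.

**Lower bounds.** Polynomially many value and demand queries cannot give an approximation scheme (Dütting et al. 2023, 2025). For XOS rewards and value queries alone, Ezra et al. (2024) proved a lower bound of $\Omega(n^{1/6})$. The upper bound recorded in the full version of Dütting et al. (2023, Table 1) is $O(n)$. The case $N=1$ of our results closes this gap. We know of no earlier result that excludes a constant factor for XOS rewards in this model with even one demand query. Rounds of demand queries have been studied for bipartite matching (Nisan 2021; Mehra et al. 2026).

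**Techniques.** Prices proportional to the square roots of costs, and the separate treatment of an expensive agent, are due to Dütting et al. (2023). Uniform prices were used to handle a cardinality bound by Badanidiyuru et al. (2012). Our Lemma 3 plays the role of the scaling lemma of Dütting et al. (2023) and of the downsizing arguments of Feldman et al. (2025). Hiding a random additive clause under a symmetric function is the method of Mirrokni et al. (2008). The main new step here is to keep a clause hidden from demand queries, by covering it with clauses on more expensive agents.

### 1.2 Organization

Section 2 sets up the model, and Section 3 proves three lemmas on the principal's utility. Section 4 gives the algorithms. Sections 5 and 6 prove the deterministic and randomized lower bounds, using only Lemma 1 from the earlier results. Section 7 concludes.

## 2 Preliminaries

**The contract problem.** There is a set $A$ of $n\ge4$ agents with known costs $c(i)\ge0$, and a bound $1\le k\le n$. The reward $f:2^A\to\mathbb R_{\ge0}$ is XOS. That is, it is the maximum of finitely many nonnegative additive functions, called *clauses*. Such a function is monotone and subadditive. Write $\Delta_f(i\mid S)=f(S\cup\{i\})-f(S)$.

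The cheapest linear contract that incentivizes a team $S$ gives each member $i$ the share $c(i)/\Delta_f(i\mid S\setminus\{i\})$ and gives outsiders nothing. The principal's utility is then

$$g(S)=\Big(1-\sum_{i\in S}\frac{c(i)}{\Delta_f(i\mid S\setminus\{i\})}\Big)f(S),\qquad \mathrm{OPT}=\max_{|S|\le k}g(S).$$

Here $0/0=0$, and $g(S)=-\infty$ if a member has positive cost and zero marginal. An algorithm has *factor* $\rho$ if on every instance it returns a team of at most $k$ agents with expected utility at least $\mathrm{OPT}/\rho$. Scaling $f$ and $c$ together changes no ratio, so we do not normalize $f$.

**Queries.** A value query returns $f(S)$. A demand query consists of prices $p\in\mathbb R^A_{\ge0}$ and a cap $\kappa\in\{1,\dots,n\}$. It returns a set that maximizes the *surplus* $f(S)-p(S)$ subject to $|S|\le\kappa$. The oracle of Gong et al. has $\kappa=k$, and the ordinary oracle has $\kappa=n$.

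Our algorithms work with either oracle and any tie-breaking, counting real arithmetic and roots at unit cost. Our lower bounds allow all caps, with ties broken by any fixed linear order on sets.

**Schedules.** An algorithm with *schedule* $(q_1,\dots,q_r)$, where $r\ge0$ and $q_j\ge1$, submits $q_j$ demand queries together in round $j$. It may make adaptive value queries before, between and after the rounds. Put $N_j=\prod_{l>j}(q_l+1)$ and $N=N_0$. Then

$$N_r=1,\qquad N_j\ge2^{r-j},\qquad \sum_jq_j\le N-1.$$

In the lower bounds, the algorithm makes at most $n^h$ value queries for a fixed integer $h$, and implied constants depend only on $h$. After increasing $h$, we may assume that it queries its output $S$ and every $S\setminus\{i\}$. Its transcript then determines $g(S)$. Note that $1\le\Lambda\le4\log n$ in (1).

## 3 Bounding the principal's utility

A clause $a$ *supports* $S$ if $a(S)=f(S)$. In that case $f(S\setminus\{i\})\ge a(S)-a_i$, so

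$$\Delta_f(i\mid S\setminus\{i\})\le a_i\qquad\text{for all }i\in S.\tag{2}$$

**Lemma 1** *Suppose that $S$ is supported by the clause $X\mapsto v|X\cap T|$, where $v>0$ and every agent of $T$ has cost at least $c>0$. Then $g(S)\le v^2/(4c)$.*

*Proof* Let $s=|S\cap T|$. By (2), $g(S)\le(1-sc/v)sv=sv-s^2c\le v^2/(4c)$. □

Let $M=\max\{0,\max_i(f(\{i\})-c(i))\}$ be the best utility of a team with at most one agent. Let $A'=\{i:2c(i)\le f(\{i\})\}$. Each $i\in A'$ has $f(\{i\})\le2M$ and $c(i)\le M$. Write $w_i=\sqrt{c(i)}$ and $w(S)=\sum_{i\in S}w_i$. The next lemma is a variant of Lemmas 1 and 2 of Gong et al. (2025).

**Lemma 2** *We have $\mathrm{OPT}\le kM$. If $\mathrm{OPT}>0$, there are a clause $a$ and a set $W\subseteq A'$ with $|W|\le k$, on which $a$ is positive, such that*

$$\sum_{i\in W}\frac{c(i)}{a_i}\le1\qquad\text{and}\qquad a(W)-w(W)^2\ge\mathrm{OPT}-M.$$

*Proof* Assume $\mathrm{OPT}>0$. Let $a$ support an optimal team, let $S$ consist of its members with $a_i>0$, and put $\pi=\sum_{i\in S}c(i)/a_i$. By (2), $\mathrm{OPT}\le(1-\pi)a(S)$, so $\pi<1$. Each $i\in S$ satisfies $(1-\pi)a_i\le a_i-c(i)\le M$. Summing gives $\mathrm{OPT}\le kM$.

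An agent of $S\setminus A'$ has $c(i)/a_i>1/2$, so there is at most one such agent. Hence $W=S\cap A'$ satisfies $(1-\pi)a(W)\ge\mathrm{OPT}-M$. Finally, $w(W)^2\le\pi a(W)$ by the Cauchy–Schwarz inequality. □

For $x>0$, define prices $p_x(i)=2\sqrt x\,w_i+x/k$. A set $X\subseteq A'$ *certifies* $x$ if $f(X)\ge x+p_x(X)$.

**Lemma 3** *Given a set that certifies $x$, one can find a team $U$ with $|U|\le k$ and $g(U)\ge x/16$ in polynomial time, using value queries only.*

*Proof* If $M\ge x/16$, take the best singleton. Otherwise, scan the given set $X$ and cut it into pieces, closing a piece as soon as its price reaches $x$. There are at most $1+p_x(X)/x$ pieces, each with at most $k$ agents. By subadditivity, some piece $Y$ has $f(Y)\ge x$. Without its last agent, $Y$ has price below $x$, so $w(Y)\le\sqrt x/2+\sqrt M\le3\sqrt x/4$.

Put $\Phi(S)=\sqrt{f(S)}-w(S)$, so that $\Phi(Y)\ge\sqrt x/4$. Delete agents from $Y$ one at a time while this increases $\Phi$, and call the result $U$. Each $i\in U$ satisfies $\sqrt{f(U)}-\sqrt{f(U\setminus\{i\})}\ge w_i$, and therefore $\Delta_f(i\mid U\setminus\{i\})\ge w_i\sqrt{f(U)}$. It follows that

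$$g(U)\ge f(U)-w(U)\sqrt{f(U)}=\sqrt{f(U)}\,\Phi(U)\ge\Phi(U)^2\ge x/16.\qquad\square$$

## 4 Searching for the estimate

We first locate $\mathrm{OPT}$ within a factor $O(\Gamma)$ by value queries, and then narrow the range by demand queries. If $M=0$, the empty team is optimal, so assume $M>0$.

**Lemma 4** *There is an absolute constant $C$ and a deterministic polynomial-time algorithm, using value queries only, that finds a feasible team of utility at least $\max\{M,\mathrm{OPT}/(C\Gamma)\}$.*

*Proof* The best singleton is always kept as a candidate. If $K\le\sqrt n$, then $K=k$ and $\Gamma\ge k/2$, so it suffices by Lemma 2. It also suffices if $n$ is bounded or $\mathrm{OPT}\le2M$. Assume therefore that $K>\sqrt n$, that $n$ is large, and that $\mathrm{OPT}>2M$. In particular, $\Gamma\ge1$.

Take $a$ and $W$ from Lemma 2. Then $M\le a(W)\le2kM$. The algorithm tries every $\nu\in\{M,2M,4M,\dots\}$ up to $2kM$. Consider the value with $\nu\le a(W)<2\nu$, for which $\mathrm{OPT}\le3\nu$. Put $x=\nu/(4096\,\Gamma)$. We show that either $M\ge\nu/(8\Gamma)$, or one of polynomially many sets, listed without knowledge of $W$, certifies $x$. Lemma 3 then finishes the proof.

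Let $W'=\{i\in W:w_i\le2a_i/\sqrt\nu\}$. Every other member of $W$ has $a_i<(\nu/4)\,c(i)/a_i$, so $a(W')\ge3\nu/4$. Call $i\in W'$ *light* if $a_i<\nu/(4K)$.

**Case 1.** The light agents have total $a$-value at least $\nu/4$. Then there are more than $K$ of them, so $k>K$. Hence $K^3=n^2\log n$ and $\Gamma=n^2/K^2$. The set $X=\{i\in A':w_i\le\sqrt\nu/(2K)\}$ contains all light agents, and

$$f(X)\ge\nu/4,\qquad w(X)\le\sqrt{\nu\Gamma}/2,\qquad |X|/k\le\sqrt\Gamma.$$

Thus $x+p_x(X)\le(2/4096+1/64)\nu\le f(X)$.

**Case 2.** The other agents of $W'$ have total $a$-value at least $\nu/2$. For $z=1,2,4,\dots$, let

$$W_z=\{i\in W':z\nu/(4K)\le a_i<z\nu/(2K)\}.$$

Some $z$ has $a(W_z)\ge\nu/(4z)$, and hence $|W_z|\ge K/(2z^2)$. Put $y_0=K/\Gamma=(\log n)/\Lambda$. If $z\ge y_0$, any $i\in W_z$ gives $2M\ge a_i\ge\nu/(4\Gamma)$, as required. Otherwise let $y=\lceil y_0/z\rceil\le2y_0/z$. Since $K>\sqrt n$ and $n$ is large, $|W_z|\ge y$.

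List the agents of $A'$ with $w_i\le z\sqrt\nu/K$ in any order, and cut the list into blocks of $\lceil\sqrt\Gamma\rceil$ agents, the last possibly shorter. The list includes $W_z$. It therefore has at least $|W_z|/(2y)$ disjoint intervals with $y$ members of $W_z$ each, and one of them has length at most $4yz^2n/K$. Since $n^2/(K^2\Gamma)=2^{\Lambda-1}/\Lambda$, this interval meets at most $D=\lfloor6yz^22^{\Lambda/2}\rfloor$ blocks. So some union $X$ of at most $y$ among $D$ consecutive blocks satisfies

$$f(X)\ge\frac{yz\nu}{4K}\ge\frac{\nu}{4\Gamma},\qquad |X|\le2y\sqrt\Gamma\le\frac{4K}{z\sqrt\Gamma}\le4k,\qquad w(X)\le4\sqrt{\nu/\Gamma}.$$

Thus $x+p_x(X)\le(5/4096+1/8)\nu/\Gamma\le f(X)$.

The algorithm tries all such unions for every power of two $z<y_0$. For each $z$ there are at most $n(eD/y)^y$ of them. This is polynomial, because

$$y\log\frac{eD}{y}\le\frac{2y_0}{z}\Big(5+2\log z+\frac\Lambda2\Big)\le10y_0+y_0\Lambda\le11\log n.\qquad\square$$

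To *test* $x$, make one demand query with cap at least $k$, using the price $p_x(i)$ for $i\in A'$ and the price $f(\{i\})+1$ otherwise. By subadditivity, the answer lies in $A'$. The test *passes* if the answer certifies $x$.

**Lemma 5** *If $\mathrm{OPT}\ge M+3x$, the test of $x$ passes.*

*Proof* The set $W$ of Lemma 2 has surplus at least

$$a(W)-2\sqrt x\,w(W)-x\ge a(W)-w(W)^2-2x\ge\mathrm{OPT}-M-2x\ge x.\qquad\square$$

**Algorithm 1** Search with a given schedule

*Input:* thresholds $x_0\le\dots\le x_N$ and a feasible team $S_0$ with $g(S_0)\ge M$.

1. Set $t\leftarrow0$.
2. For $j=1,\dots,r$, test the thresholds with indices $t+N_j,\,t+2N_j,\dots,t+q_jN_j$. If any of them passes, replace $t$ by the largest passing index.
3. Return the best of $S_0$ and the teams obtained by Lemma 3 from the passed tests.

After round $j$, the index $t$ is $0$ or has passed, and the index $t+N_j$ is $N$ or has failed.

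**Theorem 1** *For XOS rewards and every schedule, the following factors are achievable in time polynomial in $n$ and the number of demand queries:*

1. *deterministically, $1+48B^{1/N}$, where $B=\min\{k,C\Gamma\}$;*
2. *with randomization, $O(1+(\log k)/N)$, provided that $N\ge2$.*

*Proof* For the first part, take $S_0$ from Lemma 4, so that $\mathrm{OPT}\le Bg(S_0)$. Run Algorithm 1 with $x_t=16g(S_0)B^{t/N}$. Let $t$ be the final index and $S$ the output. Then $g(S)\ge\max\{M,x_t/16\}$. Also $\mathrm{OPT}<M+3x_{t+1}$, either by Lemma 5 or because $t+1=N$. Hence $\mathrm{OPT}\le(1+48B^{1/N})g(S)$.

For the second part, assume $k\ge2$ and let $S_0$ be the best singleton. Put $\xi_s=16M2^s$ and $J=\lceil(\log k)/(N-1)\rceil$. Choose $u$ uniformly from $\{0,N-1,\dots,(J-1)(N-1)\}$, and run Algorithm 1 with $x_t=\xi_{u+t}$.

If $\mathrm{OPT}<M+3\xi_1=97M$, the singleton suffices. Otherwise let $s$ be largest with $\mathrm{OPT}\ge M+3\xi_s$, so that $1\le s\le\log k$. With probability $1/J$ we have $u<s<u+N$. No threshold up to $\xi_s$ can fail, so in that event the search ends at a passed threshold of at least $\xi_s$. Then $\mathrm{OPT}<M+6\xi_s\le97g(S)$. The utility is never negative, so the factor is at most $97J$. □

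## 5 Not knowing the estimate hurts

We divide the agents into classes of decreasing cost. A clause on an expensive class can win a demand query while being worth little to the principal. A query that offers many expensive agents at low prices can therefore be answered by such a clause, and it reveals nothing about cheaper classes. A query that does not do so reveals almost nothing about the expensive classes. Each query thus acts as one comparison.

**Theorem 2** *For all $n$, $k$ and every schedule, a deterministic algorithm for XOS rewards with at most $n^h$ value queries has factor $\Omega(\Gamma^{1/N})$. If there are no demand queries, the bound also holds for randomized algorithms.*

*Proof* **Parameters.** Put

$$P=\Big\lfloor\frac n{N^2}\Big\rfloor,\qquad m=\Big\lfloor\frac K{8N^2}\Big\rfloor,\qquad y=\Big\lceil\frac{4(h+1)\log n}\Lambda\Big\rceil.$$

If $m=0$, then $\Gamma\le4K<32N^2$, so $\Gamma^{1/N}=O(1)$ and there is nothing to prove. Otherwise $P\ge m$, $P\ge n/(2N^2)$, and $m/y=\Omega(\Gamma/N^2)$.

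Let $v_j=3^{r+1-j}$ for $0\le j\le r+1$. For $0\le t<N$, let $j(t)$ be the least $j\in\{0,\dots,r\}$ such that $N_j$ divides $t$. Define

$$\gamma_0=y,\qquad\gamma_{t+1}=R\,v_{j(t)}^2\,\gamma_t,\tag{3}$$

where $R>0$ is chosen so that $\gamma_N=m/2$. At most $N/N_j\le N2^{j-r}$ indices $t$ have $j(t)=j$. Since $\sum_{d\ge0}(d+1)2^{-d}=4$, we get $\prod_tv_{j(t)}^2\le3^{8N}$. Therefore

$$R\ge3^{-8}\big(m/(2y)\big)^{1/N}=\Omega(\Gamma^{1/N}).$$

We may assume $R\ge2$, so the $\gamma_t$ increase. We show that the factor is at least $R/2$.

Split $A$ into classes $1,\dots,N$ of at least $NP$ agents each. Agents of class $t$ have cost $1/(4\gamma_t)$. Put $\beta=\sqrt{y/m}$ and

$$f_0(S)=v_0\max\{y,\beta|S|\}\quad(S\ne\emptyset),\qquad f_0(\emptyset)=0.$$

This function is XOS, with clauses $v_0y|S\cap\{i\}|$ for $i\in A$ and the clause $v_0\beta|S|$.

**Hiding a clause.** Let $T$ be a uniformly random $m$-subset of a given set of $P$ agents. We claim that every fixed $S$ satisfies

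$$\Pr\big[\,|S\cap T|>\max\{y,\beta|S|\}\,\big]\le n^{-h-1}.\tag{4}$$

Let $z$ be the least integer above this maximum. The probability is at most $\binom{|S|}z(m/P)^z\le(em/(\beta P))^z$. Moreover,

$$\Big(\frac{em}{\beta P}\Big)^2=\frac{e^2m^3}{yP^2}\le\frac{e^2K^3}{128\,n^2y}\le\frac{e^2}{64}\Lambda2^{-\Lambda}\le2^{-\Lambda/2}.$$

So the probability is at most $2^{-\Lambda y/4}$, which proves (4).

The adversary maintains a function $f$, initially $f_0$, and answers value queries with it. To *plant* a clause of weight $v\le v_0$ in a set of $P$ agents, it picks an $m$-subset $T$ with $|S\cap T|\le\max\{y,\beta|S|\}$ for every earlier value query $S$. Such a subset exists by (4) and a union bound. It then replaces $f(S)$ by $\max\{f(S),v|S\cap T|\}$. No earlier value answer changes.

**The adversary.** After round $j$, the *live* classes form an interval $(t_j,t_j+N_j]$, where $N_j$ divides $t_j$ and $t_0=0$. The adversary also keeps a set of *banned* agents, initially empty.

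In round $j$, call an agent *cheap* for a query if he is unbanned at the start of the round and his price is at most $v_{j+1}$. The *first class* of a query is the least live class with at least $P$ cheap agents, if one exists. The live interval consists of $q_j+1$ consecutive blocks of $N_j$ classes, so some block contains no first class. This block becomes the new live interval $(t_j,t_j+N_j]$. Each query of the round is then treated as follows.

- **(a)** If its first class is at most $t_j$, plant a clause of weight $v_j$ among $P$ of its cheap agents in that class.
- **(b)** Otherwise, ban all its cheap agents in the new live classes. There are fewer than $P$ in each such class.

The adversary then answers the whole round according to the current $f$.

When the algorithm stops, only class $t_r+1$ is live. It has at least $NP-(N-1)P=P$ unbanned agents. The adversary plants a final clause of weight $v_{r+1}=1$ among them, on a set $T^*$.

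**Consistency.** Fix a query $(p,\kappa)$ of round $j$, and let $\sigma\ge0$ be its optimal surplus when it was answered. Any later clause has weight $v\le v_{j+1}$. Its set $T$ consists of agents that were live and unbanned after round $j$. Suppose that this clause raises the value of a set $S$ with $|S|\le\kappa$.

In case (a), the clause planted for the query gives

$$\sigma\ge(v_j-v_{j+1})\min\{\kappa,m\}=2v_{j+1}\min\{\kappa,m\}>v|S\cap T|.$$

In case (b), every agent of $T$ has price above $v$, and $S$ meets $T$, so $v|S\cap T|-p(S)<0\le\sigma$. In both cases the new surplus of $S$ is below $\sigma$. The family of maximizers is therefore unchanged, and all answers are correct for the final function.

**The output.** Put $\gamma=\gamma_{t_r+1}$. The transcript determines the utility of the output $S$, so we may compute it before the final clause is planted. Consider a clause that supports $S$ at that time.

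For a singleton clause of $f_0$, we have $g(S)\le v_0y$. For the clause $v_0\beta|S|$, Lemma 1 gives $g(S)\le v_0^2\beta^2\gamma_N=v_0^2y/2$. Both bounds are at most $v_0^2\gamma_0=\gamma_1/R\le\gamma/R$.

A clause planted in round $j$ lies in a class $t\le t_j$, and $j(t_j)\le j$. Lemma 1 and (3) then give

$$g(S)\le v_j^2\gamma_{t_j}\le\gamma_{t_j+1}/R\le\gamma/R.$$

**The optimum.** Take $U\subseteq T^*$ of size $s=\lfloor2\gamma\rfloor\le m\le k$. No other planted clause meets its class. Since $2v_0^2y\le\gamma\le m/2$, we have $v_0\beta\le1$ and $v_0y\le s-1$. Hence $f(U)=s$, and $f(U\setminus\{i\})=s-1$ for each $i\in U$. Thus

$$\mathrm{OPT}\ge g(U)=s-\frac{s^2}{4\gamma}\ge\frac s2\ge\frac\gamma2,$$

and the factor is at least $R/2$.

Finally, let $r=0$ and allow randomization. Draw $T^*$ uniformly in advance. By (4), for every choice of the algorithm's coins, its run agrees with its run on $f_0$ with probability at least $1-1/n$. Its utility is at most $\gamma/R$ in that event, and at most $\gamma$ always, by Lemma 1. Since $R\le n$, its expected utility is at most $2\gamma/R$. The factor is therefore at least $R/4$. □

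## 6 Guessing at random

By Theorem 1, randomization reduces the loss with one demand query to $O(\log k)$. We now show that it saves very few queries when a constant factor is required.

**Theorem 3** *For all $n$, $k$ and every schedule, a randomized algorithm for XOS rewards with at most $n^h$ value queries has factor*

$$\Omega\Big(\frac1N\min\Big\{\log k,\frac{\log n}{(\log\log n)^2}\Big\}\Big).$$

We construct a random chain $f_0\le f_1\le\dots\le f_L$ along which the scale of the optimum doubles at each step. We then show that a deterministic algorithm changes its behavior only $O(N)$ times along the chain, in expectation. A query could try to weaken the expensive classes, by pricing their agents just below their value or by offering only a few of them. Random weights defeat the first strategy, and random densities defeat the second.

For a small constant $\varepsilon=\varepsilon(h)>0$, let

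$$L=\big\lfloor\varepsilon\min\{\log k,\ \log n/(\log\log n)^2\}\big\rfloor.$$

We may assume $L\ge\max\{2,N\}$, since otherwise the theorem is trivial. Put

$$y=4(h+2),\quad m=4^Ly,\quad\eta=1/\log L,\quad Z=4mL^4,\quad D=\lceil2\log^2L\rceil.$$

Then $r\eta\le1$. As $\log Z^{D+2}=O(L\log^2L)$, a sufficiently small $\varepsilon$ ensures that

$$m\le k\qquad\text{and}\qquad Z^{D+2}\le n^{1/4}.\tag{5}$$

Split $A$ into classes $A_1,\dots,A_L$ of at least $n/(2L)$ agents each. Draw $T_t\subseteq A_t$ as follows. With probability $1/2$, let it be empty. Otherwise draw a level $d\in\{0,\dots,D\}$ with $\Pr[d\ge u]=(1+\eta)^{-u}$ for $0\le u\le D$. Then include each agent of $A_t$ independently with probability $n^{-1/2}Z^{d-D}$.

**Lemma 6** *We have $\Pr[|T_t|\ge m]\ge1/4$. Moreover, every fixed $X\subseteq A_t$ satisfies*

$$\Pr[1\le|T_t\cap X|<m]\le\eta\Pr[|T_t\cap X|\ge m]+2L^{-2}.$$

*Proof* It suffices to prove the displayed inequality given that a level is drawn. At each level, $|T_t\cap X|$ is binomial. If its mean is at most $L^{-2}$, it is nonzero with probability at most $L^{-2}$. If its mean is at least $4mL^2$, it is below $m$ with probability at most $L^{-2}$, by Chebyshev's inequality.

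The means at consecutive levels differ by the factor $Z$, so at most one level $u$ is of neither kind. If there is none, we are done. Otherwise the left side is at most $L^{-2}+\Pr[d=u]$. If $u=D$, then $\Pr[d=u]\le2^{-\eta D}\le L^{-2}$. If $u<D$, all higher levels are of the second kind, so

$$\Pr[d=u]=\eta\Pr[d>u]\le\eta\big(\Pr[|T_t\cap X|\ge m]+L^{-2}\big).$$

This proves the inequality. For $X=A_t$, (5) shows that every level is of the second kind. Hence, without conditioning, $\Pr[|T_t|\ge m]\ge\frac12(1-L^{-2})\ge\frac14$. □

Put $b_t=2^{L-t}$, $H=2^Ly$ and $U_t=2^{t+1}H$. Agents of $A_t$ have cost $b_t^2/U_t$. Independently of $T_t$, draw $v_t$ uniformly from $\{b_t(1+l/L^2):l=0,\dots,L^2-1\}$. The pairs $\theta_t=(v_t,T_t)$ are independent across classes. Define $f_0(\emptyset)=0$ and

$$f_0(S)=\max\{H,2^{-L}|S|\}\ \ (S\ne\emptyset),\qquad\varphi_t(S)=v_t\min\{m,|S\cap T_t|\},\qquad f_t=\max\{f_{t-1},\varphi_t\}.$$

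These functions are XOS, since $\varphi_t$ has the clauses $v_t|S\cap T|$ for $T\subseteq T_t$ with $|T|\le m$. Let $\mathrm{OPT}_t$ be the optimum for $f_t$.

**Lemma 7** *We have $\mathrm{OPT}_t\le U_t$ for $t\ge0$, and $\mathbb E[\mathrm{OPT}_t]\ge U_t/16$ for $t\ge1$.*

*Proof* The least cost is $1/U_L$. So a team supported by a clause of $f_0$ has utility at most $\max\{H,4^{-L}U_L/4\}=H$, by Lemma 1. Since $v_s\le2b_s$, the same lemma gives the bound $U_s$ for a team supported by a clause of $\varphi_s$. This proves the first claim.

If $|T_t|\ge m$, take $z=U_t/(2b_t)=4^ty\le m$ agents of $T_t$. Since $v_t\ge1$ and $(z-1)v_t\ge H$, the team has reward $zv_t$ and all marginals equal $v_t$. Its utility is $zv_t-z^2b_t^2/U_t\ge U_t/4$. Now apply Lemma 6. □

We next analyze one fixed demand query $(p,\kappa)$. Say that class $t$ is *hit* if some agent of $T_t$ has price at most $v_t$. Let

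$$\sigma_t=\frac{\max_{|S|\le\kappa}(\varphi_t(S)-p(S))}{\min\{\kappa,m\}}\in[0,2b_t].$$

A class with $\sigma_t>0$ is hit. Given a starting index $s<L$, call $t\in(s,L]$ a *record* if it is hit and $\sigma_t\ge\sigma_{t'}$ for all $t'\in(s,t)$. Let $t^*$ be the last index in $(s,L]$ that maximizes $\sigma_t$. Every record is at most $t^*$, and $t^*$ is itself a record unless $t^*=L$.

**Lemma 8** *If $t>s$ and the query has different answers under $f_{t-1}$ and $f_t$, then $t$ is a record. Moreover, for every integer $d\ge1$, the expected number of hit classes in $(s,t^*-d]$ is at most $8\cdot2^{-d}+8\eta$.*

*Proof* If the answers differ, so do the families of maximizers. As $f_t\ge f_{t-1}$, some maximizer $S$ under $f_t$ then has $\varphi_t(S)>f_{t-1}(S)$. This set meets $T_t$ and has nonnegative surplus, so $t$ is hit. Its optimality gives $\sigma_t\ge\sigma_{t'}$ for all $t'<t$.

For the second claim, we first show that for every $x\ge0$,

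$$\Pr[t\text{ is hit and }\sigma_t\le x]\le x/b_t+\eta\Pr[\sigma_t>x]+3L^{-2}.\tag{6}$$

Let $X=\{i\in A_t:p_i<v_t-x\}$. If $|T_t\cap X|\ge m$, then $\sigma_t>x$. So the event in (6) can occur in only two ways.

- We have $1\le|T_t\cap X|<m$. By Lemma 6, applied for each value of $v_t$, this has probability at most $\eta\Pr[\sigma_t>x]+2L^{-2}$.
- The class is hit and $T_t\cap X=\emptyset$. Then $v_t\in[\pi,\pi+x]$, where $\pi$ is the least price in $T_t$. Since $v_t$ is independent of $T_t$, this has probability at most $x/b_t+L^{-2}$.

This proves (6). Now condition on $t^*=u$ and $\sigma_u=x$. For $t\in(s,u)$, this conditions $\theta_t$ only on the event $\sigma_t\le x$, which has probability at least $1/2$. Put $F(x)=\sum_{t>s}\Pr[\sigma_t>x]$. Summing (6) over $t\le u-d$ and using $x\le2b_u$, we bound the conditional expectation by

$$8\cdot2^{-d}+2\eta F(x)+6/L.$$

For $\lambda>0$, let $x_\lambda$ be the largest of the finitely many possible values of $\sigma_{t^*}$ with $F(x_\lambda)\ge\lambda$. Then

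$$\Pr[F(\sigma_{t^*})\ge\lambda]\le\Pr[\sigma_{t^*}\le x_\lambda]=\prod_{t>s}\big(1-\Pr[\sigma_t>x_\lambda]\big)\le e^{-\lambda}.$$

If no such value exists, the left side is zero. Integrating gives $\mathbb E[F(\sigma_{t^*})]\le1$. Since $1/L\le\eta$, the claim follows. □

Fix a deterministic algorithm with the given schedule, and call its execution on $f_t$ *run $t$*.

**Lemma 9** *The expected number of $t\in\{1,\dots,L\}$ for which runs $t-1$ and $t$ have different transcripts is $O(N)$.*

*Proof* Set $\ell(t)=0$ if $f_t$ and $f_{t-1}$ differ on a value query of run $t-1$. Otherwise let $\ell(t)$ be the first round of run $t-1$ containing a query whose answer changes under $f_t$, with $\ell(t)=\infty$ if there is none. If $\ell(t)\ge j\ge1$, the two runs submit the same queries in round $j$. If $\ell(t)=\infty$, their transcripts are equal.

**Value queries.** Fix a set $S$, and recall that $v_t\le2^L$. If $|S|\ge4^Lm$, then $f_0(S)\ge2^Lm\ge\varphi_t(S)$. Otherwise $|S|\le n^{1/4}$ by (5), and $\varphi_t(S)>f_0(S)$ requires $|S\cap T_t|>y$. This has probability at most $(|S|n^{-1/2})^y\le n^{-h-2}$. Run $t-1$ is independent of $\theta_t$, so $\Pr[\ell(t)=0]\le n^{-2}$. The event that some $\ell(t)$ is zero thus contributes at most $L^2/n^2\le1$ to the expectation.

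**Demand queries.** For $1\le j\le r+1$, let $Y_j(s)$ count the indices $t\in(s,L]$ such that $\ell(t)<\infty$ and $\ell(t')\ge j$ for all $t'\in(s,t]$. Let $E_j$ be the maximum of $\mathbb E[Y_j(s)\mid\theta_1,\dots,\theta_s]$ over all $s$ and all values of $\theta_1,\dots,\theta_s$. Then $E_{r+1}=0$, and it suffices to prove $E_1=O(N)$.

Fix $j\le r$, $s<L$ and $\theta_1,\dots,\theta_s$, and put $d=r-j+1$. The $q_j$ queries in round $j$ of run $s$ are now fixed. Let $\mathcal R$ be the union of their sets of records after $s$. Lemma 8, applied with distance 1, gives $\mathbb E|\mathcal R|\le q_j(1+4+8\eta)\le13q_j$.

Call $u\le L$ an *anchor* if $u=s$, or if $u-d\in\mathcal R$ and $(u-d,u]$ contains no element of $\mathcal R$. Whether $u$ is an anchor depends only on $\theta_1,\dots,\theta_u$. For an anchor $u\ne s$, consider a query for which $u-d$ is a record. Its index $t^*$ is at least $u-d$, and it is a record or equals $L$. Hence either $u-d=t^*$ or $u-d\le t^*-d$. By Lemma 8, the expected number of anchors is at most

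$$1+q_j(1+\delta_j),\qquad\text{where }\delta_j=8\cdot2^{-d}+8\eta.$$

Suppose that $Y_j(s)$ counts $t$. Runs $s,\dots,t$ submit the same queries in round $j$. By Lemma 8, every $t'\in(s,t]$ with $\ell(t')=j$ therefore lies in $\mathcal R$. Assume that $[t-d,t]$ contains no element of $\mathcal R$. Let $u$ be $d$ plus the last element of $\mathcal R$ before $t$, or let $u=s$ if there is none. Then $u<t$ is an anchor, and $Y_{j+1}(u)$ counts $t$. Consequently,

$$Y_j(s)\le(d+1)|\mathcal R|+\sum_u\mathbf 1[u\text{ is an anchor}]\,Y_{j+1}(u).$$

Conditioning the term for $u$ on $\theta_1,\dots,\theta_u$ gives

$$E_j\le(q_j+1)(1+\delta_j)\big(13(r-j+2)+E_{j+1}\big).$$

Since $\sum_j\delta_j\le8+8r\eta\le16$ and $N_j\ge2^{r-j}$, this recurrence yields

$$E_1\le13e^{16}\sum_{j=1}^r(r-j+2)\frac N{N_j}=O(N).\qquad\square$$

*Proof of Theorem 3* Fix the algorithm's coins. Let $g_t$ be the utility obtained in run $t$, and let $Y$ be the number of changes counted in Lemma 9. The transcript determines the utility. So Lemma 7 gives $g_t\le U_s$, where $s\le t$ is the last index at which the transcript changed, or $s=0$ if there is none. As $U_t$ doubles with $t$,

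$$\sum_{t=1}^Lg_t/U_t\le2(1+Y).$$

Take expectations over the chain and the coins. The right side is $O(N)$ by Lemma 9. If the algorithm has factor $\rho$, the left side is at least $L/(16\rho)$ by Lemma 7. Hence $\rho=\Omega(L/N)$. □

**Corollary 1** *Let $n\ge k\ge2$, let the reward be XOS, and allow polynomially many value queries. A deterministic $0.0197$-approximation is possible with $\lceil\log\log k\rceil+5$ adaptive demand queries, or with $O((\log k)^{1/r})$ demand queries in any fixed number $r\ge1$ of rounds. Conversely, as $k\to\infty$, every constant factor requires*

1. *$\log\log k-O(1)$ demand queries for deterministic algorithms;*
2. *$\Omega((\log k)^{1/r})$ demand queries for deterministic algorithms with a fixed number $r$ of rounds;*
3. *$\log\log k-2\log\log\log k-O(1)$ demand queries, in the worst case, for randomized algorithms.*

*Proof* If $N\ge32\log k$, Theorem 1 gives a factor of at most $1+48\cdot2^{1/32}<50.1<1/0.0197$. Both stated budgets allow such an $N$.

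For the converse, (1) gives $\Gamma\ge k/2$ if $k\le\sqrt n$, and $\Gamma\ge k^{2/3}/(2\log k)$ otherwise. A constant deterministic factor thus forces $N=\Omega(\log k)$ by Theorem 2. A constant randomized factor forces $N=\Omega(\log k/(\log\log k)^2)$ by Theorem 3. An algorithm with at most $Q$ demand queries fits the schedule $(1,\dots,1)$, for which $N=2^Q$. If it uses $r$ rounds, it also fits $(Q,\dots,Q)$, for which $N=(Q+1)^r$. □

## 7 Conclusion

For XOS rewards, the guessing step of Gong et al. (2025) can be shortened by adaptivity but cannot be removed. With polynomially many value queries, the best deterministic factor is $\Theta(\Gamma^{1/N})$ for every number of agents, cardinality bound and schedule. Our bounds hold up to constants, and they do not identify the best constant attainable when demand queries are plentiful. For randomized algorithms with demand queries, the bounds match when $\log k\le\log n/(\log\log n)^2$. For larger $k$ they differ by a factor of at most $O((\log\log n)^2)$, and we leave this gap open.
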